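# The Price of Limited Information in the Friedkin–Johnsen Model

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who wants to divide a social network can often see its links but not what its users believe. Tu, Neumann and Gionis studied such an adversary in the Friedkin–Johnsen model, where it radicalizes $k$ of the $n$ users. They showed that it loses only a constant factor against a fully informed adversary, provided that the unknown opinions satisfy three technical conditions.

We determine what the opinions are worth without these conditions, on arbitrary undirected weighted graphs. For *disagreement*, every graph has one set of at most $n/2$ users that is nearly optimal for all opinion vectors at once. For every $\varepsilon$, radicalizing it yields a $1-\varepsilon$ fraction of the fully informed optimum, minus $O(1/\varepsilon)$ times the initial disagreement. For budget $k\le n/2$, the best worst-case approximation ratio obtainable from the graph alone is $\Theta(k^2/n^2+1/n)$, and it is attained in randomized polynomial time.

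For *polarization*, the ratio can be $O(n^{-1/7})$ even with an unlimited budget. However, if the mean opinion is $c<1$, then $\lceil k/(1-c)\rceil$ users chosen at random from a distribution that ignores the individual opinions are as effective as $k$ users chosen with full information. This holds up to a factor $1-\varepsilon$ and an additive $O_{\varepsilon,c}(1)$ times the initial polarization. The distribution is computed from an optimal solution of the instance in which all opinions are zero. The exchange rate $1/(1-c)$ is asymptotically optimal.

## 1 Introduction

Some influence campaigns have no preferred opinion to promote. Their purpose is to make a community disagree. Chen and Rácz [1] and Gaitonde, Kleinberg and Tardos [6] formalized such campaigns in the Friedkin–Johnsen (FJ) model [4]. An adversary alters some innate opinions, and the damage is the *disagreement* or the *polarization* of the resulting equilibrium. We use *discord* for either measure.

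Tu, Neumann and Gionis [10] pointed out that a real adversary is unlikely to know the opinions. Their adversary sees only the weighted graph. It pretends that all opinions are $0$, solves that instance, and *radicalizes* the selected users by setting their innate opinions to $1$. In their experiments this came close to methods that see every opinion.

Their theorem explains this only in part. It needs three inequalities to hold for every set of $k$ users. Two of them say that the fluctuations of the opinions inside the set have little effect compared with the initial discord. These fluctuations are exactly what an informed adversary would exploit. They can be large even when the initial discord is almost zero, because the dynamics averages them out. This leaves the basic question open:

*How much does an adversary lose by not knowing the opinions, when the opinions are chosen to make it lose as much as possible?*

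**Our contributions.** We call an attack *oblivious* if it does not depend on the opinions. All our graphs are undirected.

First, we prove a universality theorem for disagreement (Theorem 3). Take the set that maximizes disagreement when all opinions are $0$ and the budget is unlimited. This same set is optimal for *every* opinion vector, up to an error controlled by the initial disagreement. Hence, whenever an informed adversary can multiply the disagreement by $R$, the fixed set achieves a $1-O(R^{-1/2})$ fraction of the informed optimum.

Second, we show that the optimal approximation ratio of oblivious attacks on disagreement is $\Theta(k^2/n^2+1/n)$ for $k\le n/2$, and we attain it in randomized polynomial time (Corollary 4). For $k=\Omega(n)$, the regime of the algorithm in [10], the ratio is constant with no condition on the opinions. This also gives, for disagreement, an approximation algorithm for the full-information problem, as asked for in [10].

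Third, we give a reduction to the all-zero instance that works for every budget (Theorem 7). For polarization, it shows that knowing the opinions is worth at most a factor $1/(1-c)$ in budget, where $c$ is the mean opinion. Again this holds up to a factor $1-\varepsilon$ and an error controlled by the initial discord. With equal budgets and an optimal solution of the all-zero instance, the ratio is $\Omega((1-c)^2)$. The same ratio holds for disagreement if all *expressed* opinions are at most $c$.

Fourth, we give lower bounds that hold regardless of running time (Theorems 11 and 12). They match the rates above and separate the two measures. A linear budget guarantees a constant ratio for disagreement but not for polarization. A mean opinion bounded away from $1$ guarantees a constant ratio for polarization but not for disagreement.

**Related work.** The closest result is the conditional theorem of [10]. The papers [1, 6] bound the discord that an adversary can create. Tu, Stanković, Neumann and Gionis [11] approximate the best change of $k=\Omega(n)$ vertices in a *known* cut. Cinus et al. [2] reduce discord under unknown opinions by querying some of them. Our adversary makes no queries.

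We use several classical tools: hyperplane rounding [7] with Nesterov's analysis [9], the contraction property of Dirichlet forms [5], and a discrete form of the IMS localization identity [3]. The obstacle problem in Lemma 9 is a variant of the divisible sandpile of Levine and Peres [8].

## 2 Preliminaries

Let $G=(V,E,w)$ be an undirected graph with $n$ vertices, positive edge weights and Laplacian $L$. In the FJ model, innate opinions $s\in[0,1]^V$ lead to the expressed opinions $Ms$, where $M=(I+L)^{-1}$. With $\Pi=I-\mathbf 1\mathbf 1^\top/n$, the two discord measures are:

- **Disagreement:** $\|s\|_D^2=s^\top A_Ds$, where $A_D=MLM=M-M^2$.
- **Polarization:** $\|s\|_P^2=s^\top A_Ps$, where $A_P=M\Pi M$.

We write $A$ and $\|\cdot\|_A$ for either one. Both matrices are positive semidefinite and satisfy $A\mathbf 1=0$. Products and inequalities of vectors are entrywise, and $a_+=\max(a,0)$.

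A *field* is a map $x:V\to\mathbb R^d$. Matrices act on each of its $d$ coordinates. We put $\langle x,y\rangle=\sum_i x_i\cdot y_i$, and $|x|$ is the vector of lengths $|x_i|$. A field is *bounded* if $|x|\le \mathbf 1$ and *unit* if $|x|=\mathbf 1$. Let
$$\|x\|_L^2=\langle x,Lx\rangle=\sum_{ij\in E}w_{ij}|x_i-x_j|^2,$$
so that $\|x\|_D=\|Mx\|_L$.

**Lemma 1.** *The matrix $M$ is symmetric, entrywise nonnegative, and has row sums $1$. Let $x,g$ be fields and $a\in\mathbb R^V$.*

1. *If $\varphi$ is $\ell$-Lipschitz, then $\|\varphi(x)\|_L\le\ell\|x\|_L$. In particular, $\|\,|x|\,\|_L\le\|x\|_L$.*
2. *$\|(I-M)x\|_L\le\|x\|_L$, $\ \|A_Dx\|_L\le\|x\|_D$, and $\sum_{i,j}M_{ij}|x_i-x_j|^2\le2\|x\|_L^2$.*
3. *$|\langle x,(I-M)g\rangle|\le\|x\|_D\|g\|_L$.*
4. *If $x$ is bounded, then $\|ax\|_L^2\le\langle a^2x,Lx\rangle+\|a\|_L^2$ and $\big|\,\|ax\|_D^2-\langle a^2x,A_Dx\rangle\big|\le3\|a\|_L^2$.*

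Proofs that are not given in the main text are in Appendix A.

## 3 Problem definition and algorithms

For $X\subseteq V$, let $s_X$ equal $1$ on $X$ and $s$ elsewhere.

**Problem 1 (full information).** Given $G$, $s$ and $k$, find a set attaining
$$\mathrm{OPT}_k(s)=\max_{|Y|\le k}\|s_Y\|_A^2.$$

**Problem 2 (all opinions zero).** Given $G$ and a positive integer $K$, find a vector attaining
$$\Phi_K=\max\{\|x\|_A^2: x\in[0,1]^V,\ \langle\mathbf 1,x\rangle\le K\}.$$
A feasible $x$ is *$\rho$-approximate* if $\|x\|_A^2\ge\rho\,\Phi_K$, where $0<\rho\le1$.

An *oblivious attack with budget $K$* is a random set $X$ with $|X|\le K$ whose distribution does not depend on $s$. Its value is $\mathrm{ALG}(s)=\mathbb E\|s_X\|_A^2$. It has *ratio $r$* against budget $k$ if $\mathrm{ALG}(s)\ge r\,\mathrm{OPT}_k(s)$ for all $s$ under consideration.

Throughout, we write
$$u=\mathbf 1-s,\qquad z=Mu,\qquad \delta=\|s\|_A=\|u\|_A .$$
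Thus $u_i$ is the distance by which user $i$ can be moved, and $\delta^2$ is the initial discord. Note that $\|s_X\|_A=\|u-u\mathbf 1_X\|_A$.

Our sharp guarantees have the form
$$\sqrt{\mathrm{ALG}(s)}\ \ge\ \theta\sqrt{\mathrm{OPT}_k(s)}-C\delta. \tag{1}$$
This implies $\mathrm{ALG}\ge(1-\varepsilon)\theta^2\,\mathrm{OPT}_k-C^2\delta^2/\varepsilon$ for all $\varepsilon\in(0,1)$. The next lemma shows that it also gives a purely multiplicative ratio.

**Lemma 2.**

1. *If $p\in[0,1]^V$ and $\langle\mathbf 1,p\rangle\le K$, one can efficiently sample $X$ with $|X|\le K$ and $\Pr[i\in X]=p_i$. This attack satisfies $\sqrt{\mathrm{ALG}}\ge\|u-up\|_A\ge\|up\|_A-\delta$.*
2. *If (1) holds, then attacking with probability $1/2$ and doing nothing otherwise has ratio $\theta^2/(2+2C^2)$.*
3. *For $K<n$, an attack can be padded to exactly $K$ users while keeping a $(1-K/n)^2$ fraction of its value.*

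### 3.1 One set of users for all opinions

In this subsection $A=A_D$. The benchmark $\mathrm{OPT}_n$ is an informed adversary with unlimited budget.

**Theorem 3.** *The following hold on every graph, simultaneously for all $s\in[0,1]^V$.*

*(a) If $X^*$ maximizes $\|\mathbf 1_X\|_D$ over all $X\subseteq V$, then*
$$\|s_{X^*}\|_D\ \ge\ \sqrt{\mathrm{OPT}_n(s)}-52\,\delta .$$
*One may take $|X^*|\le n/2$.*

*(b) For every $K$, there is an oblivious attack with budget $K$ such that*
$$\sqrt{\mathrm{ALG}(s)}\ \ge\ \min\{1,2K/n\}\sqrt{\mathrm{OPT}_n(s)}-52\,\delta .$$

*(c) For rational weights and $\varepsilon\in(0,1)$, a randomized polynomial-time oblivious attack satisfies (b) with the first term multiplied by $(1-\varepsilon)\sqrt{2/\pi}$.*

**Corollary 4.** *Let $1\le k\le n/2$. A randomized polynomial-time oblivious attack on exactly $k$ users has ratio $\Omega(k^2/n^2+1/n)$ for disagreement against budget $k$, on all graphs and all opinions. On some graphs, every oblivious attack with budget $k$ has ratio $O(k^2/n^2+1/n)$.*

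The adversary does not need exact weights either. On the range of $L$ we have $A_D^{-1}=L^{-1}+2I+L$. Changing every weight by a factor of at most $\kappa$ therefore changes every disagreement value by a factor of at most $\kappa$, and the ratio by at most $\kappa^2$.

**Algorithm.** For part (c), solve the semidefinite program $\max\|\sigma\|_D^2$ over unit fields $\sigma:V\to\mathbb R^n$. Cut the vectors by a random hyperplane and let $X$ be the smaller side. Then sample with marginals $\min\{1,2K/n\}\mathbf 1_X$.

**Analysis.** We treat cuts ($d=1$) and semidefinite solutions ($d=n$) together. For a vector $a\ge0$, define
$$N(a)=\max_{\tau\text{ bounded}}\|a\tau\|_D=\max_{\|g\|_L\le1}\big\langle a,|(I-M)g|\big\rangle. \tag{2}$$
For "$\ge$" in the second equality, apply Lemma 1(3) with $\tau$ pointing along $(I-M)g$. For "$\le$", take $g$ proportional to $M(a\tau)$.

Theorem 3 follows from the next statement, which says that a maximizer for $N(\mathbf 1)$ nearly attains every $N(u)$.

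**Proposition 5.** *Let $\sigma$ be a unit field with $\|\sigma\|_D^2\ge N(\mathbf 1)^2-\eta$. Let $u\ge0$ and $\Delta\ge\max\{\|u\|_D,\sqrt\eta\,\|u\|_\infty\}$. Then $\|u\sigma\|_D\ge N(u)-101\Delta$.*

The vector $u$ may oscillate wildly. However, $z=Mu$ varies slowly, since $\|z\|_L=\|u\|_D$. By Lemma 1(3), slowly varying test vectors $F$ cannot tell the two apart:
$$|\langle u-z,F\rangle|\le\|u\|_D\|F\|_L. \tag{3}$$
We first show that multiplication by $z$ nearly commutes with the dynamics. The constants do not depend on degrees or weights.

**Lemma 6.** *Let $z\ge0$ with $\|z\|_L\le\Delta$, and let $\tau$ be a bounded field. Then $\|M(z\tau)-zM\tau\|_L\le3\Delta$. Moreover, $h=A(z\tau)-zA\tau$ satisfies*
$$\|h\|_L\le6\Delta,\qquad \langle z,|h|\rangle\le6\Delta N(z)+8\Delta^2 .$$

*Proof.* Put $y=M\tau$, which is bounded, and $r=M(z\tau)-zy$. For every vector $a\ge0$,
$$a_i|y_i-y_j|\le|a_iy_i-a_jy_j|+|a_i-a_j|. \tag{4}$$
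Since $Ly=\tau-y$, we have $(I+L)r=zLy-L(zy)$. The $i$-th entry of this field is $\sum_jw_{ij}(z_j-z_i)y_j$. Hence
$$R^2:=\langle r,r\rangle+\|r\|_L^2=\sum_{ij\in E}w_{ij}(z_j-z_i)(r_i\cdot y_j-r_j\cdot y_i).$$
The last factor equals $(r_i-r_j)\cdot y_i+r_i\cdot(y_j-y_i)$. Apply (4) with $a=|r|$, and then Cauchy–Schwarz, to get
$$R^2\le\Delta\big(2\|r\|_L+\|ay\|_L\big).$$
Since $y_i\cdot(\tau_i-y_i)\le1$, Lemma 1(4) gives $\|ay\|_L^2\le\langle a^2y,\tau-y\rangle+\|a\|_L^2\le R^2$. Thus $\|r\|_L\le R\le3\Delta$, which is the first claim.

Applied to $y$, the first claim shows that $r'=M(zy)-zMy$ has $\|r'\|_L\le3\Delta$. Expanding $A=(I-M)M$ gives $h=(I-M)r-r'$, so $\|h\|_L\le6\Delta$.

By (2), $\langle z,|(I-M)r|\rangle\le3\Delta N(z)$. Next,
$$r'_i=-((I-M)z)_i\,y_i+\sum_jM_{ij}(z_j-z_i)(y_j-y_i).$$
Use (2) on the first term. Use (4) with $a=z$, Cauchy–Schwarz and Lemma 1(2) on the second. This gives
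$$\langle z,|r'|\rangle\le\Delta N(z)+2\Delta\|zy\|_L+2\Delta^2.$$
Finally, $\|zy\|_L\le\|z\tau\|_D+\|r\|_L\le N(z)+3\Delta$. Adding the bounds completes the proof. ∎

*Proof of Proposition 5.* By (2), (3) and Lemma 1, $N(u)\le N(z)+\Delta$. The claim is therefore trivial if $N(z)\le100\Delta$. By continuity we may take $\Delta>0$. After scaling $u$ and $\Delta$, we may assume that
$$N(z)=1,\qquad 0<\Delta\le1/100 .$$
Let $h=A(z\sigma)-zA\sigma$. Lemma 6 gives $\|h\|_L\le6\Delta$ and $\langle z,|h|\rangle\le7\Delta$.

*Step 1: $\sigma$ is nearly optimal for $z$.* The idea is that a better field could be grafted onto $\sigma$ along a level set of $z$.

By convexity, some unit field $\tau$ has $\|z\tau\|_D=1$. Put $\xi=(\sigma-\tau)/2$. For $\phi\in[0,1]^V$, the field $\sigma-2\phi\xi$ is bounded. So $\|\sigma-2\phi\xi\|_D^2\le\|\sigma\|_D^2+\eta$. Expanding and using Lemma 1(4), we get
$$\langle\phi^2\xi,A\xi\rangle\le\langle\phi\xi,A\sigma\rangle+3\|\phi\|_L^2+\eta/4. \tag{5}$$

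Let $\psi$ be $0$ on $[0,1]$, equal to $1$ on $[1+\Delta,\infty)$, and linear in between. For $a\ge0$ and $m\in\{1,2\}$, a change of variables gives
$$\int_0^\infty\psi(a/t)^m\,2t\,dt=c_ma^2,\qquad (1+\Delta)^{-2}\le c_2\le c_1\le1 .$$
For $a\ge a'\ge0$, Cauchy–Schwarz gives
$$\int_0^\infty\big(\psi(a/t)-\psi(a'/t)\big)^2\,2t\,dt\le(a-a')\int_{a'}^a\!\int_0^\infty\psi'(x/t)^2\,\frac{2\,dt}{t}\,dx\le\frac{2(a-a')^2}{\Delta},$$
because the inner integral equals $2\Delta^{-2}\ln(1+\Delta)$.

Take $\phi=\psi(z/t)$ in (5), and integrate against $2t\,dt$ over $0<t<\|u\|_\infty$. For larger $t$ we have $\phi=0$. The result is
$$c_2\langle z^2\xi,A\xi\rangle\le c_1\langle z^2\xi,A\sigma\rangle+6\Delta+\Delta^2/4 .$$
Let $\gamma=\langle z\xi,A(z\sigma)\rangle$, which is at most $N(z)^2=1$. Then
$$\langle z^2\xi,A\sigma\rangle=\gamma-\langle z\xi,h\rangle\le\gamma+7\Delta\le1.07.$$
Divide by $c_2$ and use $1\le c_1/c_2\le1/c_2\le1+2.01\Delta$. This gives $\langle z^2\xi,A\xi\rangle\le\gamma+15.3\Delta$. By Lemma 1(4), $\|z\xi\|_D^2\le\gamma+16\Delta$. Therefore
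$$1=\|z\sigma-2z\xi\|_D^2=\|z\sigma\|_D^2-4\gamma+4\|z\xi\|_D^2\le\|z\sigma\|_D^2+64\Delta. \tag{6}$$

*Step 2: from $z$ to $u$.* Let $f=A(z\sigma)=zA\sigma+h$. Since $\|z\sigma\|_D\le1$, we have $\|f\|_L\le1$ and $\|u\sigma\|_D\ge\langle u\sigma,f\rangle$.

We cannot usefully apply (3) to $\sigma\cdot f$, because $\sigma$ need not vary slowly. But optimality aligns $\sigma$ with $A\sigma$, which lets us replace $\sigma\cdot f$ by $|f|$.

Put $e_i=|(A\sigma)_i|-\sigma_i\cdot(A\sigma)_i\ge0$. A unit field $\sigma'$ pointing along $A\sigma$ satisfies
$$\|\sigma'\|_D^2\ge\|\sigma\|_D^2+2\langle\sigma'-\sigma,A\sigma\rangle,$$
so $\sum_ie_i\le\eta/2$. Moreover, $\sigma_i\cdot f_i\ge|f_i|-2|h_i|-z_ie_i$. Now (3) gives
$$
\begin{aligned}
\langle u\sigma,f\rangle&\ge\langle u,|f|-2|h|\rangle-\Delta^2/2\\
&\ge\langle z,|f|\rangle-2\langle z,|h|\rangle-\Delta(1+12\Delta)-\Delta^2/2 .
\end{aligned}
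$$
By (6), $\langle z,|f|\rangle\ge\langle z\sigma,f\rangle\ge1-64\Delta$. Hence $\|u\sigma\|_D\ge1-80\Delta\ge N(u)-81\Delta$. ∎

### 3.2 Trading information for budget

We now allow arbitrary budgets and both discord measures. We do not attack a solution $x$ of Problem 2 directly. Instead we apply a soft threshold to $Ax$.

**Algorithm.** The input consists of $G$, a budget $K$, a $\rho$-approximate solution $x$ of Problem 2, and $\varepsilon\in(0,1)$.

1. Compute $f=Ax$.
2. For $t\ge0$, let $p_i(t)=0$ if $f_i\le0$, and otherwise let
$$p_i(t)=\min\Big\{1,\frac{(f_i-(1-\varepsilon)t)_+}{\varepsilon f_i}\Big\}.$$
3. If $f$ has at most $K$ positive entries, take $t=0$. Otherwise solve the continuous piecewise linear equation $\sum_ip_i(t)=K$.
4. Sample $X$ with marginals $p(t)$.

**Theorem 7.** *For every $k\ge1$, this oblivious attack has the following guarantees.*

*(a) For polarization, if the mean of $s$ is $c<1$, then*
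$$\sqrt{\mathrm{ALG}(s)}\ \ge\ (1-\varepsilon)^3\sqrt\rho\,\min\Big\{1,\frac{(1-c)K}{k}\Big\}\sqrt{\mathrm{OPT}_k(s)}-\frac{8\,\delta}{\varepsilon^2\sqrt{1-c}} .$$

*(b) For disagreement, if all expressed opinions lie in $[c_0,c]$ with $c<1$, then*
$$\sqrt{\mathrm{ALG}(s)}\ \ge\ (1-\varepsilon)\sqrt\rho\,\min\Big\{\frac{1-c}{1-c_0},\frac{(1-c)K}{k}\Big\}\sqrt{\mathrm{OPT}_k(s)}-\frac{4\,\delta}{\varepsilon}.$$

The attack knows neither $c$ nor $k$, and the variance of the innate opinions is unrestricted. If the mean opinion is $1/2$, part (a) says that doubling the budget replaces knowledge of all opinions, up to the stated errors.

**Corollary 8.** *Fix $c<1$ and $k\ge1$. On every graph there are oblivious attacks with budget $k$ and ratio $\Omega((1-c)^2)$ against budget $k$ in each of the following cases:*

- *for polarization, over all $s$ with mean at most $c$, where the attack may depend on $c$;*
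- *for disagreement, over all $s$ whose expressed opinions are at most $c$.*

*Given a $\rho$-approximation algorithm for Problem 2, the attacks take polynomial additional time and have ratio $\Omega(\rho(1-c)^2)$. In both cases the order $(1-c)^2$ is optimal for even $n$ and $\frac1{1-c}\le k\le\frac{(1-c)n}{2}$.*

**Analysis.** For disagreement we can use (3). Polarization controls only $\|\Pi z\|_2$, not $\|z\|_L$, so it needs a different argument. We show that the fluctuations of $u$ can be smoothed out along the edges by a *nonnegative* potential of small norm.

**Lemma 9.** *Let $e\in\mathbb R^V$ satisfy $e\ge-m\mathbf 1$ with $m\ge0$, and let $\lambda>0$. There is a vector $o\ge0$ with*
$$(I+L)o\ge e-\lambda\mathbf 1,\qquad\|o\|_2\le\sqrt{1+m/\lambda}\;\|Me\|_2 .$$

*Proof.* Let $o$ minimize $\frac12\langle o,(I+L)o\rangle-\langle o,e-\lambda\mathbf 1\rangle$ over $o\ge0$, and let $\Omega=\{i:o_i>0\}$. The optimality conditions give the first inequality, with equality on $\Omega$. Outside $\Omega$, we have $((I+L)o)_i=-\sum_jw_{ij}o_j\le0$.

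Put $\omega=Me$ and $v=o-\omega$. Then $(I+L)v$ equals $-\lambda$ on $\Omega$ and is at most $m$ elsewhere. The function $a\mapsto a_+^2$ is nondecreasing, and $a\cdot a_+^2\ge0$. Hence
$$0\le\langle v_+^2,(I+L)v\rangle\le-\lambda\|v_+\mathbf 1_\Omega\|_2^2+m\|\omega\mathbf 1_{V\setminus\Omega}\|_2^2,$$
where we used that $v=-\omega$ outside $\Omega$. On $\Omega$ we have $o\le v_++|\omega|$. Therefore
$$\|o\|_2\le\sqrt{m/\lambda}\,\|\omega\mathbf 1_{V\setminus\Omega}\|_2+\|\omega\mathbf 1_\Omega\|_2,$$
and Cauchy–Schwarz finishes the proof. ∎

**Lemma 10.** *Let $u\in[0,1]^V$ have mean $b>0$, and let $\delta=\|u\|_P$. For $y\in\mathbb R^V$, $t\ge0$ and $\eta>0$, the vector $F=(A_Py-t\mathbf 1)_+$ satisfies*
$$
\begin{aligned}
\langle u,F\rangle&\le(1+\eta)b\langle\mathbf 1,F\rangle+\sqrt{1+1/\eta}\;\delta\|y\|_P,\\
\langle u,F\rangle&\ge(1-\eta)b\langle\mathbf 1,F\rangle-\sqrt{1+1/(\eta b)}\;\delta\|y\|_P .
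\end{aligned}
$$

*Proof.* Let $g=\Pi My$ and $f=Mg=A_Py$, so that $\|g\|_2=\|y\|_P$. If $f_i>t$, then $F_i\le f_i$ and $F_i-F_j\le f_i-f_j$ for all $j$. So $((I+L)F)_i\le g_i$. If $f_i\le t$, then $F_i=0$ and $((I+L)F)_i\le0$. Thus $(I+L)F\le|g|$.

Apply Lemma 9 with $\lambda=\eta b$, once to $e=u-b\mathbf 1$ with $m=b$, and once to $e=b\mathbf 1-u$ with $m=1$. In both cases $\|Me\|_2=\delta$. Since $F$ and $o$ are nonnegative,
$$\langle e-\lambda\mathbf 1,F\rangle\le\langle o,(I+L)F\rangle\le\|o\|_2\|g\|_2.$$
These are the two claims. ∎

The lemma says that $u$ looks constant to every truncation of $A_Py$. In Appendix A.5 we use it to bound the oblivious attack from below and the informed attack from above.

### 3.3 Information-theoretic hardness

**Theorem 11.** *Let $n$ be even, let $1\le k\le m\le n/2$, put $b=2m/n$, and let $\zeta>0$. There are a graph on $n$ vertices and a family of opinion vectors with the following properties, for both discord measures.*

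1. *Every $s$ in the family has mean $1-b$, and its expressed opinions are within $\zeta$ of $1-b$. Also $\mathrm{OPT}_k(s)>0$ and $\delta^2\le\zeta\,\mathrm{OPT}_k(s)$.*
2. *For every oblivious attack with budget $K$, some $s$ in the family has*
$$\mathrm{ALG}(s)\le\Big(\frac{b^2K^2+bK}{k^2}+\zeta\Big)\mathrm{OPT}_k(s).$$

Letting $\zeta\to0$ shows that any guarantee (1) whose constant $C$ does not depend on the graph must have
$$\theta\le\frac{bK}{k}\sqrt{1+\frac1{bK}} .$$
So the factor $(1-c)K/k$ in Theorem 7 is asymptotically optimal as $(1-c)K\to\infty$, for $k\le(1-c)n/2$. Now take $m=K=k$. The factor $2k/n$ in Theorem 3(b) is then asymptotically optimal for $k\gg\sqrt n$, even against an informed adversary with the same budget.

A bound on the mean does not help for disagreement. Adding $n$ isolated users with opinion $0$ to this example brings the mean below $1/2$, and the ratio remains $O(k^2/n^2+1/n)$. Conversely, a large budget does not help for polarization.

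**Theorem 12.** *For infinitely many $n$, there is a connected graph on $n$ vertices with weights in $\{1,2\}$ and with the following property. Every oblivious attack, with any budget, has worst-case ratio $O(n^{-1/7})$ for polarization. This holds already against a budget $k=O(n^{2/7})$.*

## 4 Conclusion

In the FJ model on undirected graphs, hiding opinions gives limited protection against attacks that greatly increase the discord. For disagreement, one fixed set of at most half the users is nearly optimal whatever the users believe. For polarization, secrecy raises the required number of accounts by a factor of about $1/(1-c)$ at most. These are statements about a stylized model, and we have run no experiments. Within the model, they suggest that defenders should not rely on the secrecy of opinions alone.

Theorem 7 is a reduction, so its efficiency for small budgets depends on the algorithm used for Problem 2. We have not optimized the additive constants, and we do not claim that the factor $2/\pi$ is optimal.

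## A Omitted proofs

### A.1 Proof of Lemma 1

Clearly $M$ is symmetric and $M\mathbf 1=\mathbf 1$. If $(I+L)v\ge0$, then inspecting a smallest entry of $v$ shows $v\ge0$. So $M$ is entrywise nonnegative.

Part 1 holds edge by edge. For part 2, the matrix $I-M=LM$ commutes with $L$ and satisfies $0\preceq I-M\preceq I$ and $I-M\preceq L$. Also $\sum_{i,j}M_{ij}|x_i-x_j|^2=2\langle x,(I-M)x\rangle$. Part 3 is Cauchy–Schwarz applied to $\langle x,(I-M)g\rangle=\langle Mx,Lg\rangle$.

For part 4, every symmetric matrix $B$ satisfies
$$\langle ax,B(ax)\rangle=\langle a^2x,Bx\rangle-\tfrac12\sum_{i,j}B_{ij}(a_i-a_j)^2\,x_i\cdot x_j .$$
Taking $B=L$ gives the first inequality. For $B=A_D$ we have $|B_{ij}|\le M_{ij}+(M^2)_{ij}$. The last term is then at most
$$\langle a,(2I-M-M^2)a\rangle\le3\langle a,(I-M)a\rangle\le3\|a\|_L^2$$
in absolute value. ∎

### A.2 Proof of Lemma 2

For part 1, use systematic sampling. Place half-open intervals of lengths $p_i$ end to end in $[0,K)$. Draw $U$ uniformly from $[0,1)$, and select the intervals that meet $U+\mathbb Z$. The bound is Jensen's inequality.

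Part 2 follows from
$$\theta^2\,\mathrm{OPT}_k\le(\sqrt{\mathrm{ALG}}+C\delta)^2\le(1+C^2)(\mathrm{ALG}+\delta^2).$$

For part 3, extend $X$ to $X'$ by adding $K-|X|$ uniformly random other users. Each is added with the same probability $a\le K/n$. Given $X$, the mean of $u-u\mathbf 1_{X'}$ is $(1-a)(u-u\mathbf 1_X)$. Now apply Jensen's inequality. ∎

### A.3 Proof of Theorem 3

Write $N_1$ for $N$ in dimension $d=1$. For $\chi=2\cdot\mathbf 1_X-\mathbf 1$, we have $u-u\mathbf 1_X=(u-u\chi)/2$. Hence
$$\|s_X\|_D\ge\tfrac12(\|u\chi\|_D-\delta),\qquad\sqrt{\mathrm{OPT}_n(s)}\le\tfrac12(N_1(u)+\delta). \tag{7}$$

(a) Since $\|\chi\|_D=2\|\mathbf 1_X\|_D$, the sign vector of $X^*$ attains $N_1(\mathbf 1)$. Apply Proposition 5 with $\eta=0$ and $\Delta=\delta$, and then (7). The complement of a maximizer is also a maximizer, so we may take $|X^*|\le n/2$.

(b) Let $\theta=\min\{1,2K/n\}$. If $|X|\le n/2$, then the marginals $\theta\mathbf 1_X$ sum to at most $K$, and
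$$\|u-\theta u\mathbf 1_X\|_D\ge\theta\|s_X\|_D-(1-\theta)\delta. \tag{8}$$
Apply this to $X^*$ and use Lemma 2(1).

(c) Delete isolated vertices, which do not affect disagreement. If no vertex remains, the claim is trivial. Otherwise $\mu=\min_i(A_D)_{ii}$ is positive and has polynomial bit length. Averaging over random signs gives $N_1(u)^2\ge\mu\|u\|_\infty^2$.

Solve the semidefinite program to additive error $\eta=(\varepsilon/101)^2\mu$, which takes polynomial time. Apply Proposition 5 with $d=n$ and $\Delta=\delta+\varepsilon N_1(u)/101$. Since $N(u)\ge N_1(u)$,
$$\|u\sigma\|_D\ge(1-\varepsilon)N_1(u)-101\delta .$$

We use the following fact [9]. If $\chi$ is the sign vector obtained from $\sigma$ by a random hyperplane, then $\mathbb E\,\chi\chi^\top\succeq\frac2\pi(\sigma_i\cdot\sigma_j)_{ij}$. It gives $\mathbb E\|u\chi\|_D^2\ge\frac2\pi\|u\sigma\|_D^2$. Let $X$ be the smaller side of the cut. By (7) and Minkowski's inequality,
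$$\big(\mathbb E\|s_X\|_D^2\big)^{1/2}\ge(1-\varepsilon)\sqrt{2/\pi}\,\sqrt{\mathrm{OPT}_n(s)}-52\delta .$$
Finally apply (8) conditionally on $X$, and use Minkowski's inequality again. ∎

### A.4 Proof of Corollary 4

Theorem 3(c) and Lemma 2(2) give ratio $\Omega(k^2/n^2)$.

Next, let $X$ be a uniformly random $k$-set. Put $\alpha=k/n\le1/2$ and $T=\sum_iu_i^2A_{ii}$. The covariance matrix of $\mathbf 1_X$ is $\frac n{n-1}\alpha(1-\alpha)\Pi$. Hence
$$\mathrm{ALG}\ge(1-\alpha)^2\delta^2+\alpha(1-\alpha)(T-\delta^2/n)\ge\frac{\delta^2}8+\frac{kT}{2n}.$$
For $|Y|\le k$, Cauchy–Schwarz gives $\|u\mathbf 1_Y\|_A^2\le kT$. So $\mathrm{OPT}_k\le2\delta^2+2kT$, and this attack has ratio $\Omega(1/n)$.

Choose between the two attacks by a fair coin, and pad using Lemma 2(3). The upper bound is Theorem 11 with $m=K=k$. For odd $n$, add an isolated vertex. ∎

### A.5 Proof of Theorem 7

Put $b=1-c$.

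*The oblivious attack.* We may assume $\|x\|_A>0$, since (10) and (11) below are trivial otherwise. Let $F_1=(f-(1-\varepsilon)t\mathbf 1)_+$ and $F_2=(f-t\mathbf 1)_+$. Then
$$pf=\frac{F_1-(1-\varepsilon)F_2}{\varepsilon},\qquad 0\le F_2\le F_1\le pf,$$
and $pf$ is a $(1/\varepsilon)$-Lipschitz function of $f$.

We have $Kt=t\sum_ip_i$. Also $p_i=1$ if $f_i>t$, and $p_i=0$ if $f_i\le(1-\varepsilon)t$. Therefore
$$\|x\|_A^2=\langle x,f\rangle\le Kt+\langle\mathbf 1,F_2\rangle=\sum_ip_i\max\{f_i,t\}\le\frac{\langle\mathbf 1,pf\rangle}{1-\varepsilon}. \tag{9}$$
Moreover, $\|up\|_A\|x\|_A\ge\langle up,Ax\rangle=\langle u,pf\rangle$.

For polarization, apply Lemma 10 with $\eta=\varepsilon^2/2$, using its lower bound on $F_1$ and its upper bound on $F_2$. This gives
$$\langle u,pf\rangle\ge(1-\varepsilon)b\langle\mathbf 1,pf\rangle-\frac2\varepsilon\sqrt{1+\frac2{\varepsilon^2b}}\;\delta\|x\|_P.$$
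Together with (9), we obtain
$$\|up\|_P\ge(1-\varepsilon)^2b\sqrt{\rho\,\Phi_K}-\frac{4\delta}{\varepsilon^2\sqrt b}. \tag{10}$$

For disagreement, we have $z\ge b\mathbf 1$ and $\|pf\|_L\le\|x\|_D/\varepsilon$. So (3) and (9) give
$$\|up\|_D\ge(1-\varepsilon)b\sqrt{\rho\,\Phi_K}-\delta/\varepsilon. \tag{11}$$

*The informed attack.* Let $|Y|\le k$, $\nu=u\mathbf 1_Y$ and $f'=A\nu$. Let $t'$ be the $K$-th largest positive entry of $f'$, or $0$ if there are fewer than $K$ positive entries. Put $F=(f'-t'\mathbf 1)_+$. Let $S$ index the $K$ largest positive entries, or all of them if there are fewer. Then
$$Kt'+\langle\mathbf 1,F\rangle=\langle\mathbf 1_S,A\nu\rangle\le\sqrt{\Phi_K}\,\|\nu\|_A,\qquad\|\nu\|_A^2\le kt'+\langle u,F\rangle .$$
Recall also that $\|s_Y\|_A\le\|\nu\|_A+\delta$.

For polarization, Lemma 10 with $\eta=\varepsilon$ now gives
$$\sqrt{\mathrm{OPT}_k}\le(1+\varepsilon)\max\{k/K,b\}\sqrt{\Phi_K}+\big(1+\sqrt{2/\varepsilon}\big)\delta. \tag{12}$$
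For disagreement, (3) gives $\langle u,F\rangle\le(1-c_0)\langle\mathbf 1,F\rangle+\delta\|\nu\|_D$. Hence
$$\sqrt{\mathrm{OPT}_k}\le\max\{k/K,1-c_0\}\sqrt{\Phi_K}+2\delta. \tag{13}$$

Eliminate $\Phi_K$ from (10) and (12), or from (11) and (13). Then use $\sqrt{\mathrm{ALG}}\ge\|up\|_A-\delta$. ∎

### A.6 Proof of Corollary 8

For disagreement, use Theorem 7(b) with $K=k$, $c_0=0$ and $\varepsilon=1/2$, followed by Lemma 2(2).

For polarization, let $\beta=1-c$, and let $b\ge\beta$ be the true mean of $u$. Compute $p$ for $K=\lceil k/\beta\rceil$ and $\varepsilon=1/2$. Attack with the marginals $\beta p/2$, which sum to at most $k$. Since $k/K\le b$, inequalities (10) and (12) read
$$\|up\|_P\ge\tfrac14b\sqrt{\rho\,\Phi_K}-16\delta/\sqrt b,\qquad\sqrt{\mathrm{OPT}_k}\le\tfrac32b\sqrt{\Phi_K}+3\delta .$$
As $\beta\le\sqrt b$, we get
$$\sqrt{\mathrm{ALG}}\ge\tfrac\beta2\|up\|_P-\delta\ge\tfrac{\beta\sqrt\rho}{12}\sqrt{\mathrm{OPT}_k}-10\delta.$$
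Now apply Lemma 2(2).

Optimality is trivial for $c=0$. Otherwise use Theorem 11 with $K=k$, $m=\lfloor\beta n/2\rfloor+1$ and small $\zeta$. Then $\beta<2m/n\le2\beta$, so the family lies in both classes. The ratio is at most $6\beta^2+\zeta$. ∎

### A.7 Proof of Theorem 11

Split $V$ into two halves, and let $\chi\in\{\pm1\}^V$ indicate them. Give weight $W$ to all pairs within a half and weight $1/n$ to all other pairs. Then $L\chi=\chi$. On vectors that sum to zero on each half, $L$ has eigenvalue $(Wn+1)/2$. So, as $W\to\infty$, both $A_D$ and $A_P$ tend to $\chi\chi^\top/(4n)$.

The family consists of the vectors $s=\mathbf 1-\mathbf 1_T$, where $T$ has $m$ vertices in each half. In the limit, all expressed opinions equal $1-b$, we have $\delta=0$, and
$$\|s_X\|_A^2=\frac{\langle\chi,\mathbf 1_{X\cap T}\rangle^2}{4n}.$$
Choosing $k$ vertices of $T$ in one half shows that the limit of $\mathrm{OPT}_k$ is $k^2/(4n)$.

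Now fix $X$ with $|X|\le K$, and draw $T$ uniformly. Then $\langle\chi,\mathbf 1_{X\cap T}\rangle$ is a difference of two independent hypergeometric variables. Its mean has absolute value at most $bK$, and its variance is at most $bK$. Averaging over the attack proves the bound in the limit. There are finitely many pairs $(X,T)$, so one sufficiently large $W$ works for all attacks. ∎

### A.8 Proof of Theorem 12

*The graph.* Let $q\ge2$ be a power of two, and let $\psi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. The *hubs* are $H=\mathbb F_q^2\times\mathbb F_q$. For each of the $q(q-1)$ lines $\ell\subset\mathbb F_q^2$ of slope $a\in\mathbb F_q\setminus\{0\}$, put
$$T_\ell=\ell\times\mathbb F_q,\qquad B_\ell(v,t)=\mathbf 1[v\in\ell]\,\psi(at).$$
The vectors $B_\ell$ have squared norm $q^2$, and they are orthogonal to each other and to $\mathbf 1_H$. Let $Q$ be the orthogonal projection onto their span.

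For each line $\ell$ and each sign $\pm$, add $q^5$ *followers*. Join each of them to every hub $i$ with weight $1\pm B_\ell(i)$, omitting edges of weight zero. There are $\Lambda=2q^6(q-1)$ followers, so $n=q^3+\Lambda=\Theta(q^7)$. Hubs have weighted degree $\Lambda$, and followers have weighted degree $q^3$. Every follower is adjacent to more than half of the hubs, so the graph is connected.

*Polarization of vectors supported on the hubs.* The follower-by-hub weight matrix $W$ satisfies
$$W^\top W=\Lambda\mathbf 1_H\mathbf 1_H^\top+2q^7Q.$$
Let $\nu$ be supported on $H$. The hub and follower parts of $M\nu$ are
$$S^{-1}\nu\quad\text{and}\quad\frac{WS^{-1}\nu}{1+q^3},\qquad\text{where } S=(1+\Lambda)I-\frac{W^\top W}{1+q^3}.$$
The matrix $S$ is positive definite, being a Schur complement of $I+L$. It follows that the form $\|\nu\|_P^2=\|M\nu\|_2^2-\langle\mathbf 1,\nu\rangle^2/n$ is diagonal with respect to three orthogonal subspaces:

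- On vectors orthogonal to $\mathbf 1_H$ and to the range of $Q$, its eigenvalue is $\mu_0=(1+\Lambda)^{-2}$.
- On the range of $Q$, its eigenvalue is some $\mu\ge\mu_0\cdot2q^7/(1+q^3)^2\ge q\mu_0$.
- For $\nu=\mathbf 1_H$, the vector $M\nu$ is constant on hubs and constant on followers, and the two values differ by $1/(n+1)$. The eigenvalue is therefore at most $(n+1)^{-2}\le\mu_0$.

Consequently,
$$\mu\|Q\nu\|_2^2\le\|\nu\|_P^2\le\mu\big(\|Q\nu\|_2^2+\|\nu\|_2^2/q\big),\qquad\|Q\nu\|_2^2=q^{-2}\sum_{\ell'}\langle B_{\ell'},\nu\rangle^2 .$$

*The informed attack.* Let $s=\mathbf 1-\mathbf 1_{T_\ell}$ for a uniformly random line $\ell$ from our family. An informed adversary radicalizes the $k=q^2/2$ hubs with $B_\ell=-1$. This gives polarization at least $\mu q^2/4$.

*Oblivious attacks.* Fix any set $X$ and put $Z=H\setminus X$. The resulting polarization is $\|\nu\|_P^2$ with $\nu=\mathbf 1_{T_\ell\cap Z}$. We bound its three contributions.

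1. The term $\ell'=\ell$ equals $q^{-2}\langle B_\ell,\mathbf 1_Z\rangle^2$. By Bessel's inequality, its average over $\ell$ is at most $q^3/(q(q-1))\le2q$.
2. A line $\ell'\ne\ell$ contributes only if it meets $\ell$. It is then determined by its slope and its point of intersection $v$. By Parseval's identity on each fiber $\{v\}\times\mathbb F_q$, these terms sum to at most $q^{-2}\cdot q\|\nu\|_2^2\le q$.
3. Finally, $\|\nu\|_2^2/q\le q$.

Thus every set $X$ has average value at most $4\mu q$. The same holds for every distribution over sets. So for every oblivious attack, some line $\ell$ gives ratio at most $16/q=O(n^{-1/7})$. ∎
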